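# Macroscopic Cancellation: Why a Pion Condensate Defeats Quenching in Large-$N$ Lattice QCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $SU(N)$ lattice QCD with Wilson action and staggered quarks, at any 't Hooft coupling and real chemical potential $\mu\neq0$. We prove that gauge fields whose pion condensate is bounded above and below at nearly every site cancel out of the partition function, to relative accuracy $e^{-cNV}$. The reference is the phase-quenched ensemble with a small pion source $\lambda>0$, and $N$ is large depending on $\lambda$. The rate $c$ is independent of $N$, $\lambda$, the volume $V$ and the temperature. When such fields overwhelmingly dominate the pure gauge measure, the phase of the determinant therefore lowers the quark pressure at leading order in $N$. We verify this hypothesis at strong coupling and small mass, for $0<\sinh2|\mu|<d-1$ in $d$ dimensions.

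**1.** A real chemical potential gives the quark determinant a phase. Since quark loops are suppressed by the number of colors $N$, one may hope to drop that phase at large $N$. Quenched simulations showed early on that this is dangerous [1], and Stephanov traced the danger to conjugate quarks hidden in the quenched theory [2]. Janik, Nowak, Papp and Zahed [3] then located the failure of the $1/N$ expansion in a chiral random matrix model. Their two-point function diverges at the edge of the eigenvalue domain. They attributed this to a mixed condensate of quarks and conjugate quarks, and argued that fermion effects survive the limit $N\to\infty$ once it forms.

The mixed condensate is the pion condensate of QCD at finite isospin density [4], whose pressure bounds that of baryonic matter [5]. Diagrammatic arguments identify the two theories at large $N$ outside the condensed phase, and the identification is expected to fail inside it [5,6]. The failure has been computed in chiral perturbation theory and in matrix models [7]. For Gaussian matrix models the quenched spectrum is now under rigorous control [8]. These results use a solvable model or an effective theory. For the gauge theory one needs a pressure difference of order $N$ per site, since a difference of order one is compatible with the large-$N$ equivalence.

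Here we derive such a bound from the presence of a bounded, homogeneous condensate, without knowing the master field. The unquenched partition function obeys an exact differential equation in the quark sources. The quenched free energy violates its classical limit by a term quadratic in the mixed condensate, and this forces exponential cancellation. Section 2 states the results. Section 3 identifies the violation, and section 4 shows that the quenched free energy responds linearly to the sources. Section 5 proves the cancellation, section 6 treats strong coupling, and section 7 concludes.

**2.** Let $\Lambda$ be a periodic lattice in $d\ge2$ dimensions with $V$ sites, all sides even and at least 4. Direction 0 is time, and $x^\pm=x\pm\hat0$. An oriented link $e=(x,y)$ carries $U_e=U_{xy}\in SU(N)$, and its reverse $\bar e$ carries $U_e^{-1}$. We write $\operatorname{tr}$ for the color trace divided by $N$, and $\operatorname{Tr}$ for the trace over other internal indices. Averages $\langle\cdot\rangle$ and probabilities refer to the normalized weight
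$$\exp\Big(N^2\beta\sum_\square\operatorname{Re}\operatorname{tr}U_\square\Big)\prod_e dU_e .$$

The staggered operator is
$$D_{xx}=m,\qquad D_{xy}=a_{xy}U_{xy},\qquad a_{x,x\pm\hat\nu}=\pm\tfrac12\sigma\,e^{\pm\mu\delta_{\nu0}},$$
where $\sigma=\pm1$ is the staggered sign of the link, antiperiodicity in time included. For $N_f$ flavors put $\mathbf D=D\otimes1_{N_f}$ and
$$Z=\langle\det\mathbf D\rangle,\qquad L_s(\mathbf D)=\frac1{2N}\log\det(\mathbf D^\dagger\mathbf D+s^2),\qquad Z_\lambda=\langle e^{NL_\lambda(\mathbf D)}\rangle .$$
Thus $Z_\lambda$ is the phase-quenched partition function with pion source $\lambda$, and $Z/Z_0$ is the average phase. Probabilities and averages in this ensemble carry the subscript $\lambda$.

Define $K,P,Q$ by
$$H=\begin{pmatrix}0&D\\D^\dagger&0\end{pmatrix},\qquad (H-is)^{-1}=\begin{pmatrix}iQ&K^\dagger\\K&iP\end{pmatrix}.\tag{1}$$
Then $P=s(D^\dagger D+s^2)^{-1}$, $Q=s(DD^\dagger+s^2)^{-1}$ and $KD=1-sP$. The local mixed condensates are
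$$u_x(s)=\operatorname{tr}P_{xx},\qquad v_x(s)=\operatorname{tr}Q_{xx}.$$
A site $x$ is *$(\kappa,\lambda)$-condensed* if $\kappa^{-1}\le u_x(s),v_x(s)\le\kappa$ for all $s\in[\lambda,1]$. Let $\mathcal B(\kappa,\lambda,\vartheta)$ be the event that more than $\vartheta V$ sites fail this condition.

**Theorem 1.** *Fix $d\ge2$, $N_f\ge1$, $\kappa\ge1$ and real $\beta,m,\mu$ with $\mu\ne0$. There is $c>0$, depending only on these, with the following property. For each $\lambda\in(0,c]$ there are $\vartheta>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\Lambda$,*
$$\frac{|Z|}{Z_\lambda}\le \operatorname{Prob}_\lambda\mathcal B(\kappa,\lambda,\vartheta)+e^{-cNV}.\tag{2}$$

Neither factorization nor the existence of a large-$N$ limit is assumed. Say that a family of lattices is in the *condensed phase* if, for some $\kappa$ and all $\lambda,\vartheta\in(0,1)$,
$$\sup_\Lambda\frac1{NV}\log\operatorname{Prob}\mathcal B(\kappa,\lambda,\vartheta)\longrightarrow-\infty\qquad(N\to\infty).\tag{3}$$
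The natural size of the logarithm is $N^2V$, so (3) asks for much less than the usual concentration.

**Corollary 2.** *Let $\mu\neq0$. In the condensed phase there is $c>0$ such that, for each $\lambda>0$, all $N\ge N_0(\lambda)$ and all lattices of the family,*
$$|Z|\le e^{-cNV}Z_\lambda .\tag{4}$$
*If in addition $\langle u_x(s)\rangle_s$ is bounded uniformly in $x$, $s\in(0,1]$, $N$ and $\Lambda$, then (4) also holds at $\lambda=0$, with a smaller $c$.*

*Proof.* Since $|L_\lambda|\le C_\lambda V$, condition (3) also holds for $\operatorname{Prob}_\lambda$. Apply (2), and use that $Z_\lambda$ increases with $\lambda$. For the last claim, $\partial_s\log Z_s=N_fN\sum_x\langle u_x(s)\rangle_s$ gives $Z_\lambda\le e^{C\lambda NV}Z_0$. Take $\lambda<c/2C$. ∎

**Theorem 3.** *Let $0<\sinh2|\mu|<d-1$. For all sufficiently small $|\beta|$ and $|m|$, the family of all lattices is in the condensed phase. Hence (4) holds there for each $\lambda>0$ and $N\ge N_0(\lambda)$.*

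Below, $C$ denotes constants depending only on $d,N_f,\kappa,\beta,m,\mu$, locally uniformly in $\beta$ and $m$. Constants $C'$ may also depend on auxiliary parameters already chosen, but never on $N$ or $\Lambda$.

**3.** Our only dynamical input is the loop equations [9]. For a color matrix $\Theta$, let $\partial_e^\Theta$ be the derivation with $U_e\mapsto i\Theta U_e$ and $U_{\bar e}\mapsto-iU_{\bar e}\Theta$. For a matrix function $F$ put $\operatorname{div}_eF=N^{-2}\sum_{ij}\partial_e^{E_{ij}}F_{ij}$, with $E_{ij}$ the matrix units. Thus
$$\partial^\Theta_eF=\sum Y_1\Theta Y_2\quad\Longrightarrow\quad\operatorname{div}_eF=\sum\operatorname{tr}Y_1\operatorname{tr}Y_2 .\tag{5}$$
Set
$$\mathcal E_e(F)=\operatorname{div}_eF+\operatorname{tr}(\xi_eF),\qquad \xi_e=\frac{i\beta}2\sum_\square(U_\square-U_\square^{-1}),$$
where the sum is over oriented plaquettes starting with $e$. Integration by parts on $SU(N)$ gives, even with all other links frozen,
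$$\big\langle\mathcal E_e(F)-\operatorname{tr}\xi_e\operatorname{tr}F-N^{-2}\partial_e^{1}\operatorname{tr}F\big\rangle=0 .\tag{6}$$

For a path $p$ of length $|p|$, let $U_p$ be the ordered product of its links. Sites are paths of length zero. Call a site *$n$-typical* if $|\mathcal E_e(U_\gamma)|\le1/n$ for every link $e$ and closed path $\gamma$ starting there with $|\gamma|\le n$.

**Lemma 4.** *For each $n$ and large $N$, the probability that more than $V/n$ sites are not $n$-typical is at most $e^{-N^2V/C'}$.*

*Proof.* Freeze all links but $e$. The map $U_e\mapsto e^{i\alpha}U_e$ with $\alpha\in(2\pi/N)\mathbb Z$ preserves Haar measure. It changes the logarithm of the weight by $N^2(\alpha\operatorname{tr}\xi_e+O(\alpha^2))$. Hence $|\operatorname{tr}\xi_e|>1/3n$ has probability at most $e^{-N^2/C'}$.

Let $Y$ be the integrand in (6) for $F=U_\gamma$. Taking $F=\phi\,U_\gamma$ gives $\langle Y\phi\rangle=-N^{-2}\langle\partial_e^\Theta\phi\rangle$ with $\Theta=U_\gamma-\operatorname{tr}U_\gamma$. For $\phi=e^{\tau\operatorname{Re}Y}$ this yields $|\partial_\tau\log\langle\phi\rangle|\le C'|\tau|N^{-2}$, and likewise for $\operatorname{Im}Y$. So each inequality defining typicality fails with conditional probability at most $e^{-N^2/C'}$.

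Divide the links into $C'$ classes, with mutual distances above $n+4$ in each class. Given the links outside a class, failures at its links are independent. A union bound over subsets of a class finishes the proof. ∎

*Master fields.* Take a sequence of configurations, with $n\to\infty$, in which all but $2V/n$ sites are $n$-typical. View each from a uniformly random origin, as in [10]. Along a subsequence the sides converge, possibly to infinity, and the data $(a_{xy},\operatorname{tr}U_\gamma)$ converge in law. We call the resulting stationary random family a *master field*, and write $\mathbb E$ for its expectation.

Each realization is a positive definite class function on the group of loops. By the GNS construction the $U_e$ are unitaries in a von Neumann algebra with trace $\operatorname{tr}$. With (5) as the definition of the divergence,
$$\mathcal E_e(F)=0\tag{7}$$
holds exactly for $F=U_\gamma$. By stationarity, $\mathsf T(O)=\mathbb E\operatorname{Tr}\operatorname{tr}O_{00}$ is a trace on stationary operators. Put $\|O\|_2^2=\mathsf T(OO^\dagger)$.

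Let $\psi_z$ be restriction to the site $z$. For a path $p$ from $z$ to $z'$ put
$$\hat p=\psi_z^\dagger U_p\psi_{z'},\qquad O[p]=\operatorname{tr}(U_pO_{z'z}).$$
A path is *short* if $|p|\le5$. An operator $\Omega=\sum_{|p|\le5}\Omega_p\otimes\hat p$ with bounded matrix coefficients is *local*. If $\operatorname{Im}\Omega\ge s>0$, the series
$$(H-\Omega)^{-1}=i\alpha\sum_j\big(1-i\alpha(H-\Omega)\big)^j$$
converges geometrically for small $\alpha>0$, and so does its termwise derivative. Thus local traces of resolvents are continuous in the data. Moreover (7) extends to products of resolvents and Wilson lines, with the $\Omega_p$ held fixed under $\partial_e$.

Now let $\varepsilon$ be small, put $\ell=\log(1/\varepsilon)$, take $s=\varepsilon$ in (1), and write $k_p=K[p]$. If both ends of $p$ are $(\kappa,\varepsilon)$-condensed, then
$$|P[p]|,\,|Q[p]|\le\kappa,\qquad|k_p|\le C\ell .\tag{8}$$
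The first bound is Cauchy–Schwarz. For the second, Cauchy–Schwarz bounds $\partial_s(H-is)^{-1}[p]$ by $C/s$, and we integrate from $\varepsilon$ to 1.

*In Lemmas 5 and 6 and Proposition 7 we work in a master field all of whose sites are $(\kappa,\varepsilon)$-condensed.* For $e=(x,y)$ define the polynomial
$$\Pi_e(k)=k_{\bar e}+a_{xy}k_xk_y-a_{yx}k_{\bar e}^2-\frac\beta2\sum_\square\big(k_{\bar e\square}-k_{\bar e\square^{-1}}\big).$$
The equation $\Pi_e=0$ plays the role of the holomorphic Pastur equation in [3]. The condensate violates it.

**Lemma 5.** *We have*
$$\Pi_e(k)=\mathcal A_e:=a_{yx}u_xv_y-a_{xy}P[\bar e]\,Q[\bar e].\tag{9}$$
*If $e$ is temporal and oriented so that $|a_{yx}|=\frac12e^{|\mu|}$, then $|\mathcal A_e|\le\kappa^2\cosh\mu$ and $\mathbb E|\mathcal A_e|\ge\kappa^{-2}\sinh|\mu|$.*

*Proof.* Differentiating (1) gives
$$\partial K=-K\,\partial D\,K+P\,\partial D^\dagger Q,\qquad\partial P=-K\,\partial D\,P-P\,\partial D^\dagger K^\dagger .\tag{10}$$
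Identity (9) is (7) for $F=K_{xy}U_{\bar e}$, and it holds for every $s>0$. The upper bound follows from (8).

Put $\varrho=(u_xv_y/u_yv_x)^{1/2}$. Since $|P[\bar e]Q[\bar e]|\le(u_xu_yv_xv_y)^{1/2}$, we have
$$|\mathcal A_e|\ge\tfrac12\kappa^{-2}\big(e^{|\mu|}\varrho-e^{-|\mu|}\big).$$
Stationarity gives $\mathbb E\log\varrho=0$, so $\mathbb E\varrho\ge1$. ∎

The next lemma says that the near-zero modes obey no linear relation on three consecutive sites.

**Lemma 6.** *Let $A=\alpha_0\psi_x+\alpha_+U_{xx^+}\psi_{x^+}+\alpha_-U_{xx^-}\psi_{x^-}$ with $\sum|\alpha_i|^2=1$. Then $\operatorname{tr}(APA^\dagger)$ and $\operatorname{tr}(AQA^\dagger)$ are at least $\ell^{-4}/C$.*

*Proof.* We treat $P$; for $Q$, replace $D$ by $D^\dagger$. Write $(A_1,A_2)=\operatorname{tr}(A_1PA_2^\dagger)$, with seminorm $\|\cdot\|$. For a path $p$ from $z$ to $x$ put $g(p)=\operatorname{tr}(U_pAK\psi_z^\dagger)$. By (8), $|g|\le C\ell$.

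Let $|p|\le2\ell$, and let $e=(z,z')$ be a link not occurring in $A$ in either orientation. Apply (7) to $F=U_pAPA_2^\dagger$, with $A_2=\psi_z$ or $U_e\psi_{z'}$. The term $-K\,\partial D\,P$ of (10) contributes $-i(Y,A_2)$, where
$$Y=a_{zz'}\,g(p)\,U_e\psi_{z'}-a_{z'z}\,g(\bar ep)\,\psi_z .$$
Every other term contains an inner product with a parallel transport of $A$. Together these terms are at most $C\ell\|A\|$. Hence $\|Y\|^2\le C\ell^2\|A\|$. With $b(p)=|g(p)|/\sqrt{u_z}$, the triangle inequality gives
$$b(p)\le|a_{z'z}/a_{zz'}|\,b(\bar ep)+C\ell\|A\|^{1/2}.$$

Start from $|p|\le2$. Take one spatial step, if needed, to leave the time line through $x$. Then take $\lfloor\ell\rfloor$ temporal steps in the direction for which the ratio is $e^{-2|\mu|}$. This gives
$$|g(p)|\le C\ell\|A\|^{1/2}+C\ell e^{-2|\mu|\ell}\qquad(|p|\le2).$$
Each $\alpha_i$ equals $\operatorname{tr}(U_pA\psi_y^\dagger)$ for a path $p$ from $y$ to $x$ with $|p|\le1$. Insert $1=KD+\varepsilon P$ after $A$. This expresses $\alpha_i$ through the values $g(p')$ with $|p'|\le2$, up to $O(\varepsilon)$. For small $\varepsilon$ it follows that $1\le C\ell\|A\|^{1/2}$. ∎

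**4.** We next show that $k_p$ is stable under sources much larger than $\varepsilon$. This is false for a hermitean operator inside its spectrum, where the resolvent jumps across the cut, so the argument must use $\mu\ne0$. It combines the method of characteristics [11] with the near-equality case of a Cauchy–Schwarz inequality, in the spirit of the stability theory of Dyson equations [8,12].

Write $X\prec Y$, or $X=O_\prec(Y)$, for $|X|\le C\ell^CY$. A *small source* is $\delta=\sum_{|p|\le5}\delta_p\otimes\hat p$, where the $\delta_p$ are flavor matrices with entries of modulus at most $\varepsilon\ell^3$. From now on $H$ is built from $\mathbf D$. Superscripts denote the blocks in (1).

**Proposition 7.** *Let $\delta$ be a small source, jointly stationary with the master field, and let $s\in[\varepsilon/2,\varepsilon]$. Let $R_0$ be the resolvent (1) for $\mathbf D+\delta$ at $s$, and $R_0'$ the one for $\mathbf D$ at $\varepsilon$. There are stationary matrices $T_x\prec1$ with $\mathbb E|T_x^{21}|\prec\varepsilon^{1/4}$ such that, for every short path $p$ ending at $z'$,*
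$$\mathbb E\,\big|R_0[p]-R_0'[p]-T_{z'}(\operatorname{Im}R_0')[p]\big|\prec\varepsilon^{1/4}.\tag{11}$$
*In particular $\mathbb E\,|R_0^{21}[p]-k_p1_{N_f}|\prec\varepsilon^{1/4}$.*

*Proof. Step 1: a flow that nearly conserves $R[p]$.* Let $e=(x,y)$ run over the links with $y=x^+$. Write $H_{xy}=h_{xy}U_e$, and define
$$h_{xy}=\begin{pmatrix}0&a_{xy}\\a_{yx}&0\end{pmatrix},\qquad\iota_e^\dagger=\begin{pmatrix}\psi_x\\U_e\psi_y\end{pmatrix},\qquad J_e=\begin{pmatrix}0&ih_{xy}\\-ih_{yx}&0\end{pmatrix}.$$
The matrix $J_e$ is hermitean and invertible, and $\partial_e^\Theta H=\iota_eJ_e\Theta\iota_e^\dagger$. Also $\partial_e^\Theta\iota_e^\dagger=iE\Theta\iota_e^\dagger$, where $E$ projects on the second end of the link. Dropping the index $e$ assembles these objects on the direct sum over links. Then $J$ is block diagonal and $\iota\iota^\dagger=2$.

For local $\Omega$ put $R=(H-\Omega)^{-1}$ and $G_e=\operatorname{tr}(\iota_e^\dagger R\iota_e)$. Consider
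$$\dot\Omega=\mathcal S(G)+\Xi,\qquad\mathcal S(G)=\iota JGJ\iota^\dagger,\qquad\Xi=-\tfrac12\iota\big(i[J,E]+J\xi\big)\iota^\dagger .\tag{12}$$
The operator $\Xi$ is local and hermitean. While $\operatorname{Im}\Omega$ is uniformly positive, (12) is a locally Lipschitz equation for the bounded family $(\Omega_p)$, and it preserves stationarity. We solve it starting from $R_0$ and from $R'_0$, marking the second solution with primes.

At time zero the coefficients of $\Omega$ are $\prec\varepsilon$. So the operators $\operatorname{Im}R_0$ and $\operatorname{Im}R_0'$ bound each other within a factor $C\ell^6$. By Lemma 6, (8) and the resolvent identity, both solutions initially satisfy
$$R[p]\prec1\quad(|p|\le5),\qquad(\operatorname{Im}G_e)^{-1}\prec1 .\tag{13}$$
These bounds persist as long as no $R[p]$ has moved by more than $\varepsilon^{1/4}$. During that time $\Omega_p\prec\varepsilon+t$ and $\|(\operatorname{Im}\Omega)^{-1}\|\prec(\varepsilon+t)^{-1}$. The Ward identity
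$$\operatorname{Im}R=R(\operatorname{Im}\Omega)R^\dagger=R^\dagger(\operatorname{Im}\Omega)R$$
and Cauchy–Schwarz then give, for bounded $O$ and any path $p$,
$$(R_1OR_2)[p]\prec\|O\|/(\varepsilon+t),\qquad R_1,R_2\in\{R,R',R^\dagger,R'^\dagger\}.\tag{14}$$

Let $B$ be a matrix unit times $\hat p$, with $p$ short. Apply (7) to $F=\operatorname{Tr}(J_e\iota_e^\dagger RBR\iota_e)$ and sum over $e$. There are three kinds of terms.

- The derivatives of $H$ and $\iota_e$, together with the force $\xi_e$, give $-2$ times the corresponding entry of $(R(\mathcal S(G)+\Xi)R)[p]=\dot R[p]$.
- The derivative of $B$ gives boundedly many products of two factors $R[p']$, with $p'$ a subpath of $p$. These are $\prec1$.
- The derivative of $\Omega$ gives an entry of $(ROR)[p]$ with $O$ of bounded range. Each coefficient of $O$ is a bounded sum of products of $J$, a coefficient of $\Omega$ and a short $R[p']$. So $\|O\|\prec\varepsilon+t$, and the term is $\prec1$ by (14).

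Thus $\dot R[p]\prec1$, and by continuity (13) holds up to $t=\sqrt\varepsilon$. We fix this $t$, and let $R,R'$ denote the resolvents at that time. Then
$$R[p]=R_0[p]+O_\prec(t),\qquad\Omega=t\big(\mathcal S(G_0)+\Xi\big)+O_\prec(t^2),$$
and likewise with primes. Put $X=G_0-G_0'$, $W=\operatorname{Im}G_0$ and $W'=\operatorname{Im}G_0'$. The resolvent and Ward identities, with (14), give for short $p$
$$\begin{aligned}(R_0-R_0')[p]&=t\,(R\,\mathcal S(X)R')[p]+O_\prec(t),\\(\operatorname{Im}R_0)[p]&=t\,(R^\dagger\mathcal S(W)R)[p]+O_\prec(t).\end{aligned}\tag{15}$$
The second line also holds with primes.

*Step 2: an approximate intertwiner.* Put $\mathbf R=\sqrt t\,\iota^\dagger R\iota$, and define $\mathbf R'$ in the same way. Set
$$T=XW'^{-1},\qquad\tilde T=JTJ^{-1},\qquad\Delta=\mathbf RJT-T\mathbf R'^\dagger J .$$
By (15), the color traces of the diagonal link blocks of $\mathbf RJXJ\mathbf R'$, $\mathbf R^\dagger JWJ\mathbf R$ and $\mathbf R'^\dagger JW'J\mathbf R'$ are $X$, $W$ and $W'$, up to $O_\prec(t)$.

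Expand $\mathsf T(JWJ\,\Delta W'\Delta^\dagger)$ and use cyclicity. Each of the four terms equals $\mathsf T(JWJ\,TW'T^\dagger)+O_\prec(t)$, and the signs are $+,-,-,+$. By (13),
$$\|\mathbf R\tilde T-T\mathbf R'^\dagger\|_2^2\prec t .\tag{16}$$

*Step 3: the intertwiner lives on sites.* Write $\approx$ for equality up to $O_\prec(t^{1/2})$ in $L^2(\mathbb E)$. Let subscripts $1,2$ label the ends of a link. For $e=(x,x^+)$ and $f=(x^-,x)$ define $(\Gamma\varphi)_x=\varphi_{e,1}-U_{xx^-}\varphi_{f,2}$. Then $\Gamma\iota^\dagger=0$, so (16) gives $\|\Gamma T\mathbf R'^\dagger\|_2^2\prec t$.

The operator $A=\Gamma T\iota^\dagger$ has rows
$$A_x=\big((T_e)_{11}-(T_f)_{22}\big)\psi_x+(T_e)_{12}U_{xx^+}\psi_{x^+}-(T_f)_{21}U_{xx^-}\psi_{x^-}.$$
The last bound says $t\,\mathsf T(AR'^\dagger R'A^\dagger)\prec t$. By (15), $\mathsf T(A(\operatorname{Im}R'_0)A^\dagger)\prec t$. Lemma 6 now shows that the three coefficients of $A_x$ are $\approx0$. Hence $T_e\approx\operatorname{diag}(T_x,T_{x^+})$, where $T_x=(T_e)_{11}$.

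Inequality (16) also gives $\|\Gamma\tilde T^\dagger\mathbf R^\dagger\|_2^2\prec t$. In the same way, $\tilde T_e\approx\operatorname{diag}(\tilde T_x,\tilde T_{x^+})$.

*Step 4: the chemical potential.* The relation $\tilde TJ=JT$ becomes $\tilde T_xh_{xy}\approx h_{xy}T_y$ for $y=x^\pm$. Its upper left block reads $a_{yx}\tilde T_x^{12}\approx a_{xy}T_y^{21}$. Therefore
$$e^{2\mu}|T^{21}_{x^+}|\approx|\tilde T_x^{12}|\approx e^{-2\mu}|T^{21}_{x^-}| .$$
The matrices $T^{21}_{x^\pm}$ have the same law and $\mu\ne0$, so $T^{21}_x\approx0$.

Finally, $t\,\iota^\dagger R\,\mathcal S(X)R'=\mathbf R\tilde TY$ with $Y=\sqrt t\,JW'J\iota^\dagger R'$, and $\|Y\|_2\prec1$ by (14). By (16) we may replace this operator by
$$T\mathbf R'^\dagger Y=t\,T\iota^\dagger R'^\dagger\mathcal S(W')R',$$
with mean error $O_\prec(t^{1/2})$ in each local trace. Take the first end of the link $(z',z'^+)$, and use Step 3 and (15). This proves (11), since $t^{1/2}=\varepsilon^{1/4}$. The last claim follows because $\operatorname{Im}R_0'$ is block diagonal. ∎

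We return to finite $N$. For $\lambda\le\varepsilon$, call a configuration *$n$-regular* if all but $2V/n$ sites are both $n$-typical and $(\kappa,\lambda)$-condensed.

**Lemma 8.** *There is $c_0>0$, depending only on the parameters of Theorem 1, such that for small $\varepsilon$, each $\lambda\in(0,\varepsilon]$ and all large $n$, every $n$-regular configuration has two properties.*

*(a) $|\Pi_e(k)|>c_0$ on at least $c_0V$ temporal links, oriented as in Lemma 5.*

*(b) For all small sources,*
$$L_\varepsilon(\mathbf D+\delta)\le L_\lambda(\mathbf D)+\operatorname{Re}\sum_pk_p\operatorname{Tr}\delta_p+C\varepsilon V .$$

*Proof.* By Lemma 5 we can choose $c_0$ so that $|\mathcal A_e|>c_0$ with probability greater than $c_0$ in every condensed master field. Counterexamples to (a) with $n\to\infty$ would converge to a master field contradicting this.

For (b), let $K^\delta$ be the operator $K$ for $\mathbf D+\delta$ at $s=\varepsilon$. Then
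$$L_\varepsilon(\mathbf D+\delta)-L_\varepsilon(\mathbf D)-\operatorname{Re}\sum_pk_p\operatorname{Tr}\delta_p=\operatorname{Re}\int_0^1\sum_p\operatorname{Tr}\,\delta_p\big(K^{\tau\delta}[p]-k_p\big)\,d\tau .$$
Suppose that this exceeds $\varepsilon V$ along a sequence $n\to\infty$. Include $\delta$ among the data and pass to a master field. By Proposition 7 the limit per site is $O_\prec(\varepsilon^{5/4})$, a contradiction for small $\varepsilon$. Finally, since $u_x(s)\le1/s$,
$$L_\varepsilon(\mathbf D)-L_\lambda(\mathbf D)=N_f\int_\lambda^\varepsilon\sum_xu_x(s)\,ds\le N_fV\Big(\kappa\varepsilon+\frac2n\log\frac\varepsilon\lambda\Big),$$
which is at most $C\varepsilon V$ for large $n$. ∎

**5.** We now prove Theorem 1. The mechanism is that of elliptic estimates in analytic microlocal analysis, implemented here by a penalized maximum as in Ekeland's principle [13]. Parameters are chosen in the order $\varepsilon,\lambda,n,n',\rho,M,N$. Take $\lambda\le\varepsilon$, and $n\ge\ell^2$ as in Lemma 8.

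First we localize the Wilson loops. Let $w(U)\in\mathbb R^I$ list the real and imaginary parts of $\operatorname{tr}U_\gamma$ for closed paths with $|\gamma|\le n'$, so that $V\le I\le C'V$. Approximate the logarithm by a polynomial. For large $n'\ge4$, the functions $L_\lambda(\mathbf D)$ and $L_\varepsilon(\mathbf D+\delta)$, with $\delta$ a small source, lie within $\varepsilon V/4$ of linear functions of $w$ with coefficients bounded by $C'$. For small $\rho$ they therefore change by at most $\varepsilon V$ when $w$ moves a Euclidean distance $2\rho\sqrt V$.

For $b\in\mathbb R^I$ put
$$\Phi_b=e^{-NM|w-b|^2},\qquad\mathcal N_b=\langle\Phi_b\,e^{NL_\lambda(\mathbf D)}\rangle+e^{-NV}Z_\lambda .$$

**Lemma 9.** *Let $\varepsilon$ and $\rho$ be small, and $M$ and $N$ large. If $|b-w(U^0)|\le\rho\sqrt V$ for some $n$-regular $U^0$, then $|\langle\Phi_b\det\mathbf D\rangle|\le e^{-\varepsilon NV}\mathcal N_b$.*

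*Proof.* Throughout, $k_p$ is evaluated at $U^0$. Allow sources on all paths of length at most $n'+1$, and set
$$Z_b(\zeta)=\big\langle\det(\mathbf D+\delta)\,\Phi_b\,e^{N\theta\cdot(w-b)}\big\rangle,\qquad\zeta=(\delta,\theta),\quad\theta\in\mathbb C^I .$$
Put $\omega_5=1/\varepsilon$ and $\omega_j=j\omega_{j-1}^2$. Give each complex coordinate $\zeta_i$ a range $r_i$ and a weight $\eta_i$:

| coordinate | $r_i$ | $\eta_i$ |
|---|---|---|
| entry of $\delta_p$, $p$ short | $\varepsilon\ell^3$ | $\ell^{-2}$ |
| entry of $\delta_p$, $p$ of length $j>5$ | $1$ | $\omega_j$ |
| component of $\theta$ | $n'$ | $\ell^{-2}$ |

Let $\|\zeta\|=\sum\eta_i|\zeta_i|$, and define the entire function
$$f(\zeta)=\mathcal N_b^{-1}Z_b(\zeta)\exp\Big(-N\sum_{|p|\le5}k_p\operatorname{Tr}\delta_p\Big).$$

*Growth.* On the polydisc $|\zeta_i|\le r_i$ we have
$$|f(\zeta)|\le\exp N\big(C\varepsilon V+\tfrac12\|\zeta\|\big).\tag{17}$$
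Indeed, where $|w-b|\le\rho\sqrt V$ we use $|\det|\le e^{NL_\varepsilon}$. The function $L_\varepsilon$ is $(2\varepsilon)^{-1}$-Lipschitz in each source entry, so the long sources cost at most $\frac12\|\zeta\|$. Lemma 8(b) transfers from $U^0$ by the choice of $n'$ and $\rho$. Also $|\theta\cdot(w-b)|\le\varepsilon V$ for small $\rho$.

Elsewhere $\Phi_b\le e^{-NM\rho^2V}$. All other factors, and $1/Z_\lambda$, are at most $e^{C'NV}$ with $C'$ independent of $M$. For large $M$ this region is covered by the term $e^{-NV}Z_\lambda$ in $\mathcal N_b$.

*An exact equation.* Let $\mathcal K=(\mathbf D+\delta)^{-1}$. Define a flavor matrix of derivatives by $(\nabla_p)_{ij}=N^{-1}\partial/\partial(\delta_p)_{ji}$, so that $\nabla_p\det=\mathcal K[p]\det$. For $e=(x,y)$, let $X_1\mathcal KX_2$ be the first diagonal flavor entry of $\mathcal K_{xy}U_{\bar e}$. Apply (6) to the smooth function
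$$F=\det(\mathbf D+\delta)\,X_1\mathcal KX_2\;\Phi_b\,e^{N\theta\cdot(w-b)} .$$
A term $Y_1\Theta Y_2$ of $\partial_e^\Theta(\mathbf D+\delta)$ acts on both $\mathcal K$ and the determinant. Its contribution to the divergence is
$$-\det\cdot\big[\operatorname{tr}(X_1\mathcal KY_1)\operatorname{tr}(Y_2\mathcal KX_2)-N^{-1}\operatorname{tr}(X_1\mathcal KX_2Y_2\mathcal KY_1)\big].$$
This is exactly $-N^{-2}$ times the second derivative of the determinant in the directions $Y_1X_1$ and $X_2Y_2$. Hence
$$\Big[\Pi_e(\nabla)+\sum\pm\nabla_{p'}\delta_p\nabla_{p''}-i(\operatorname{tr}\xi_e)\nabla_{\bar e}\Big]_{11}Z_b=N^{-1}\mathcal R_eZ_b .\tag{18}$$

The sum runs over occurrences of $e$ and $\bar e$ in the paths $p$, and the derivatives do not act on the displayed $\delta_p$. For $p=p_1ep_2$ the pair $(p',p'')$ is $(p_1,p_2)$. For $p=p_1\bar ep_2$ it is $(p_1\bar e,\bar ep_2)$. The factor $\operatorname{tr}\xi_e$ is linear in $w$, and $w$ acts as $b+N^{-1}\partial_\theta$.

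The right side collects the derivatives of $\Phi_be^{N\theta\cdot(w-b)}$ and the last term of (6). Each has a factor $N^{-2}$ against a single derivative of order $N$. A differentiated loop produces $\nabla_{\bar e\gamma}$ with $|\gamma|\le n'$, while $\partial^1_e$ multiplies each $U_p$ by a constant. So $\mathcal R_e$ has order at most three in $\nabla$ and $N^{-1}\partial_\theta$. It involves only paths and loops *attached* to $e$, meaning that they pass through $x$ or $y$. Its coefficients are bounded by $C'$ on the polydisc, provided the attached $b_i$ are bounded by 2.

*The maximum.* Suppose that $|f(0)|>e^{-\varepsilon NV}$. Let $\zeta^*$ maximize $|f(\zeta)|e^{-N\|\zeta\|}$ on the polydisc. By (17),
$$\|\zeta^*\|\le C\varepsilon V .\tag{19}$$
Within the polydisc, $|f(\zeta^*+\zeta)|\le|f(\zeta^*)|e^{N\|\zeta\|}$. Call a coordinate *free* if $|\zeta^*_i|\le r_i/2$. Cauchy's estimate with radii $1/N\eta_i$ gives, for free coordinates and large $N$,
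$$N^{-j}|\partial_{i_1}\cdots\partial_{i_j}f(\zeta^*)|\le C\eta_{i_1}\cdots\eta_{i_j}|f(\zeta^*)|,\qquad j\le3 .\tag{20}$$

Call $e$ *good* if three conditions hold:

- all coordinates attached to $e$ are free;
- $|b_i-w_i(U^0)|\le\ell^{-2}$ for all attached loops;
- all sites within distance 6 are $n$-typical and $(\kappa,\lambda)$-condensed for $U^0$.

A coordinate that is not free contributes at least $\eta_ir_i/2$ to (19). If its path has length $j$, it spoils at most $C(j+1)$ links. In every row of the table, $(j+1)/\eta_ir_i\le C/\varepsilon\ell$. So the first condition excludes at most $CV/\ell$ links. The other two exclude at most $Cn'\rho^2\ell^4V$ and $CV/n$ links. For small $\rho$, all but $CV/\ell$ links are therefore good.

At a good link, divide (18) by $Z_b(\zeta^*)$. By (20), a short $\nabla_p$ may be replaced by $k_p+O(\ell^{-2})$, a long one by $O(\omega_{|p|})$, and $\operatorname{tr}\xi_e$ by $O(\ell^{-2})$. With (8) this gives
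$$|\Pi_e(k)|\le C/\ell+S_e+C'/N,\tag{21}$$
where $S_e$ bounds the terms containing $\delta^*_p$.

We sum $S_e$ over good links. The short paths contribute at most $C\varepsilon\ell^5V$. A path of length $j>5$ has at most $j$ occurrences. Each contributes at most $C\omega_{j-1}^2|\delta_p^*|$, except possibly the first and last steps, which contribute at most $C\ell\omega_j|\delta_p^*|$. The long paths thus contribute at most $C\ell\|\zeta^*\|\le C\varepsilon\ell V$.

Summing (21) over the good links among those of Lemma 8(a), we obtain
$$c_0\,(c_0-C/\ell)\le C/\ell+C\varepsilon\ell^5+C'/N .$$
This is false for small $\varepsilon$ and large $N$. The choice of $\varepsilon$ involves only $c_0$ and $C$, so it is independent of $\lambda$. ∎

*Proof of Theorem 1.* Let $d\nu=(NM/\pi)^{I/2}db$. Then $\int\Phi_b\,d\nu=1$, so $Z=\int\langle\Phi_b\det\mathbf D\rangle\,d\nu$.

Let $\Sigma$ be the set of $b$ covered by Lemma 9. It lies in a ball of radius $2\sqrt I$, so $\nu(\Sigma)\le(C'N)^{I/2}\le e^{NV}$ for large $N$. Its contribution to $|Z|$ is therefore at most $2e^{-\varepsilon NV}Z_\lambda$.

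The complement contributes at most $\langle e^{NL_\lambda}\int_{\Sigma^c}\Phi_b\,d\nu\rangle$. The inner integral is always at most 1. On $n$-regular configurations it is at most $2^{I/2}e^{-NM\rho^2V/2}\le e^{-NV}$. By Lemma 4, the other configurations have $\operatorname{Prob}_\lambda$ at most
$$\operatorname{Prob}_\lambda\mathcal B(\kappa,\lambda,1/n)+e^{C'NV-N^2V/C'} .$$
This proves (2) with $c=\varepsilon/2$ and $\vartheta=1/n$. ∎

**6.** To prove Theorem 3 we first show that a homogeneous condensate need only be checked down to one finite scale.

**Lemma 10.** *For each $\kappa$ and $\mu\ne0$ there is $\varepsilon_0>0$, uniform for $|\beta|,|m|\le1$, with the following property. Let a master field have nonrandom $u_x(s)=v_x(s)=u(s)$. If it is $(\kappa,\varepsilon_0)$-condensed, then it is $(2\kappa,\lambda)$-condensed for every $\lambda>0$.*

*Proof.* Suppose that it is $(2\kappa,\varepsilon)$-condensed. Take $s\in[\varepsilon/2,\varepsilon]$ and put $\varrho=u(s)/u(\varepsilon)$. Apply Proposition 7 with $N_f=1$ and $\delta=0$. All errors below are $O_\prec(\varepsilon^{1/4})$ in the mean.

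Paths of length zero in (11) give $T^{11}=T^{22}=i(\varrho-1)$. Passing from $\varepsilon$ to $s$ therefore multiplies $P[p]$ and $Q[p]$ by $\varrho$, and leaves $k_p$ unchanged. So the left side of (9) is unchanged, while its right side is multiplied by $\varrho^2$. Lemma 5 gives $\varrho^2-1\prec\varepsilon^{1/4}$.

The sum of these bounds over $\varepsilon=2^{-j}\varepsilon_0$ tends to zero with $\varepsilon_0$. The claim follows by induction on $j$. ∎

*Proof of Theorem 3.* First let $\beta=m=0$. For a nontrivial cyclically reduced loop starting with $e$, equation (7) expresses its trace through products of traces of shorter nontrivial loops. All these traces vanish by induction. The local resolvent of $H$ is thus that of a tree. The $2d$ edge weights $\alpha_j$ at each vertex are $\frac12e^\mu,\frac12e^{-\mu},\frac12,\dots,\frac12$.

Let $iu_j$ be the diagonal resolvent with edge $j$ removed. The Schur complement formula gives
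$$u^{-1}=s+\sum_j\alpha_j^2u_j,\qquad u_j^{-1}=u^{-1}-\alpha_j^2u_j .$$
The numbers $\tau_j=\alpha_j^2u_ju\in(0,1)$ satisfy
$$\sum_j\tau_j=1-su,\qquad\tau_j(1-\tau_j)=\alpha_j^2u^2 .$$
In particular $u\le1$. Suppose that $u\to0$ along a sequence of $s\in(0,1]$. Along a subsequence, one $\tau_i$ tends to 1 and the others tend to 0. Dividing $1-\tau_i\ge\sum_{j\ne i}\tau_j$ by $u^2$ gives $\alpha_i^2\ge\sum_{j\ne i}\alpha_j^2$. This contradicts $\sinh2|\mu|<d-1$. So $2/\kappa\le u\le\kappa/2$ on $(0,1]$ for some $\kappa$.

Now let $|\beta|$ be small. The Ricci curvature of $SU(N)$ is $N/2$, and the Hessian of the action is at most $C|\beta|N$. The Bakry–Émery criterion therefore applies with constant $N/4$ on every lattice [14]. A function with squared Lipschitz constant $\mathcal L$ in the Hilbert–Schmidt metric is then subgaussian, with variance parameter $4\mathcal L/N$. For each loop $\gamma$, the function
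$$f_\gamma=\sum_x\big|\operatorname{tr}U_{\gamma+x}-\langle\operatorname{tr}U_\gamma\rangle\big|$$
has $\mathcal L\le C'V/N$ and mean at most $C'V/N$. For each $n$ and large $N$ it follows that
$$\operatorname{Prob}\Big(\max_{|\gamma|\le n}f_\gamma>V/n\Big)\le e^{-N^2V/C'} .\tag{22}$$

By (22) and Lemma 4, every limit of the mean loops as $N\to\infty$, along any lattices, defines a master field with nonrandom, translation invariant loops. A unit translation changes the staggered signs by a gauge transformation with values $\pm1$. So $u_x$ and $v_x$ are constant, and they are equal because $\mathsf T(P)=\mathsf T(Q)$.

By compactness and the uniqueness at $\beta=0$, these limits have $u(s)$ uniformly close to the tree value on $[\varepsilon_0,1]$ when $|\beta|$ and $|m|$ are small. By Lemma 10 they are $(2\kappa,\lambda)$-condensed for all $\lambda>0$.

Given $\lambda$ and $\vartheta$, there is then an $n$ such that, for large $N$, the event $\mathcal B(3\kappa,\lambda,\vartheta)$ is contained in the event in (22). Otherwise a sequence of counterexamples would converge to one of these limits and violate its bounds. This proves (3). ∎

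The same concentration gives $\log Z_\lambda=N\langle L_\lambda\rangle+O_\lambda(V)$. In this regime, (4) therefore compares the full theory with the strictly quenched free energy.

**7.** For staggered quarks at $\mu\ne0$ and any coupling, we have shown that gauge fields with a bounded, nonvanishing mixed condensate at nearly all sites cancel out of the large-$N$ partition function. In the condensed phase (3), the pressure lies below its phase-quenched value by an amount of order $N$ per site, uniformly in volume and temperature, when the source is removed after $N\to\infty$. This establishes in the gauge theory the link between mixed condensates and unsuppressed fermion effects proposed in [3].

We have verified condensation only at strong coupling and small mass. The statement at zero source needs the extra bound in Corollary 2, and we make no claim outside the condensed phase.
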